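\documentclass[a4paper,12pt,abstract=true]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\dtv}{d_{\rm TV}}
\newcommand{\Ot}{\widetilde O}

\begin{document}

\title{On the robustness of the Lotka--Nagaev estimator and the irrationality exponent of the offspring mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how far the law of the Lotka--Nagaev estimator moves when a non-degenerate supercritical offspring law is perturbed within a class with a bounded exponential moment. Distances are measured in the Prohorov metric, uniformly in the generation. The answer is arithmetic. In smooth families such as the Poisson family, the H\"older exponent at the mean $m$ equals $(2\tau+1)/(3\tau+1)$, where $\tau$ is the irrationality exponent of $m$. It is therefore $5/7$ at almost every mean and $2/3$ at rational means, and it takes every value in between. Mass placed outside the lattice of the offspring law always acts with exponent $2/3$. Perturbations that preserve both mean and lattice act with exponent $1$.
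\end{abstract}

\section{Introduction}

Let $(Z_n)$ be a Galton--Watson process with offspring law $\mu$ on $\N_0$. Thus
$$
 Z_0:=1,\qquad Z_n:=\sum_{i=1}^{Z_{n-1}}X_{n-1,i},
$$
where under $\pr^\mu$ the $X_{k,i}$ are independent with law $\mu$; see \cite{AN} for the basic theory. We suppose that the mean $m_\mu$ of $\mu$ exceeds $1$. The Lotka--Nagaev estimator \cite{Lotka,Nagaev} of $m_\mu$ is
$$
 \widehat m_n:=Z_n/Z_{n-1}\quad\text{if }Z_{n-1}>0,\qquad \widehat m_n:=0\quad\text{otherwise}.
$$
The effect of replacing $\mu$ by another law $\nu$ is measured by
\begin{equation}\label{eq:R}
 R(\mu,\nu):=\sup_{n\in\N}\ \rho\big(\pr^\mu\circ\widehat m_n^{-1},\,\pr^\nu\circ\widehat m_n^{-1}\big),
\end{equation}
where $\rho$ is the Prohorov metric. Qualitative robustness in the sense of Hampel \cite{Hampel}, as extended in \cite{Zaehle}, asks that $R(\mu,\nu)\to0$ as $\nu\to\mu$. Schuhmacher, Sturm and Z\"ahle \cite{SSZ} proved that a set of supercritical laws has this property if and only if it is locally uniformly integrating. They apply their theorem to two kinds of error: a perturbed parameter in the binary or the Poisson model, and a binary model that overlooks rare families of size three.

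We ask whether these errors are equally harmful, and whether the harm depends on the true parameter. This requires the order of $R(\mu,\nu)$ at each given $\mu$ and in each direction. The results of \cite{SSZ} give no rate; the explicit estimate in their Lemma 3.5 grows exponentially in $n$. For estimators based on independent samples, Guo and Xu \cite{GuoXu} and Wang, Xu and Ma \cite{WXM} have since obtained Lipschitz bounds in the Kantorovich metric. Such bounds pass to the Prohorov metric with exponent $1/2$. All the exponents found below are larger.

Our main result is a two-sided estimate. Let $\Lambda$ be the smallest arithmetic progression that carries $\mu$. Under an exponential moment bound, and up to logarithmic factors, $R(\mu,\nu)$ equals
$$
 \dtv(\mu,\nu)+\Phi_{m_\mu}\big(|m_\nu-m_\mu|\big)+\nu[\Lambda^c]^{2/3}.
$$
Here $\Phi_m$ is an explicit function of the rational approximations to $m$. As a consequence, the estimator is more robust at the Poisson law with mean $\sqrt2$ than at the Poisson law with mean $2$. The H\"older exponents are $5/7$ and $2/3$.

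The cause is that $\widehat m_n$ is a ratio of integers, so that its law has spikes and gaps at simple fractions. Such spikes in ratios of counts have been observed before, for instance in \cite{Trifonov}. The relevance of the lattice to inference from generation sizes goes back to Lockhart \cite{Lockhart}. A pointwise H\"older exponent governed by Diophantine approximation is familiar from Jaffard's work on Riemann's function \cite{Jaffard}, and our passage from exponents to Hausdorff dimensions follows the same pattern. We know of no earlier occurrence of this phenomenon in the robustness of an estimator.

\section{Main results and discussion}

We write $\lambda(k)$ for $\lambda[\{k\}]$ and $\|\cdot\|$ for the total mass norm, so that $\dtv(\mu,\nu)=\frac12\|\mu-\nu\|$. With $A^\eps$ the closed $\eps$-neighborhood of $A$ in $\R$,
$$
 \rho(P,Q):=\inf\{\eps>0:\ P[A]\le Q[A^\eps]+\eps\text{ for all Borel sets }A\}.
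$$
Since $\rho$ is a metric, $R$ satisfies the triangle inequality. For $\kappa,M>0$ let ${\cal N}_{\kappa,M}$ be the set of laws $\lambda$ on $\N_0$ with $\sum_k e^{\kappa k}\lambda(k)\le M$.

\begin{definition}
(i) The lattice of a law $\mu$ that is not a point mass is the smallest set $\Lambda=a+h\Z$, with integers $0\le a<h$, that contains the support of $\mu$.

(ii) For $m\in\R$ put $\Phi_m(0):=0$ and, with $t/0:=\infty$,
$$
 \Phi_m(t):=\sup_{r\in\Z,\,s\in\N}\ \min\Big\{\Big(\frac{t^2}{s}\Big)^{1/3},\ \frac{t}{|m-r/s|}\Big\},\qquad t>0.
$$

(iii) The irrationality exponent $\tau(m)\in[2,\infty]$ is the supremum of all $u$ such that, for infinitely many $s\in\N$, some $r\in\Z$ satisfies $|m-r/s|<s^{-u}$. With this convention $\tau(m)=\infty$ for rational $m$.
\end{definition}

\begin{remark}
The function $\Phi_m$ is nondecreasing and $\Phi_m(t)/t$ is nonincreasing. Hence $\Phi_m$ is subadditive. Moreover,
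\begin{equation}\label{eq:Phi}
 t^{3/4}\le\Phi_m(t)\le t^{2/3},\qquad 0\le t\le1.
\end{equation}
The upper bound is clear. For the lower bound recall Dirichlet's theorem: for $x\in\R$ and $S\ge1$ there are coprime $r,s$ with $1\le s\le S$ and $|x-r/s|\le1/(sS)$. Apply it with $x=m$ and $S=t^{-1/4}$. \hfill$\Diamond$
\end{remark}

\begin{theorem}\label{thm:main}
Let $\mu\in{\cal N}_{\kappa,M}$ have mean $m>1$, suppose that $\mu$ is not a point mass, and let $\Lambda$ be its lattice. There are $C,\delta_0>0$, depending only on $\mu,\kappa,M$, such that every $\nu\in{\cal N}_{\kappa,M}$ with $0<\delta:=\dtv(\mu,\nu)\le\delta_0$ satisfies
$$
 \Big(\log\frac1\delta\Big)^{-C}\ \le\ \frac{R(\mu,\nu)}{\delta+\Phi_m(|m_\nu-m|)+\nu[\Lambda^c]^{2/3}}\ \le\ \Big(\log\frac1\delta\Big)^{C}.
$$
\end{theorem}

The proof occupies Sections \ref{sec:aux}--\ref{sec:proof} and is sketched at the end of this section. We do not determine the logarithmic factors.

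\begin{remark}
Point masses have to be excluded. Let $\mu(2)=1$ and $\nu(3)=\delta=1-\nu(2)$, and take $2^{n-1}$ of order $\delta^{-1/2}$. Under $\pr^\nu$, with probability of order $\sqrt\delta$, exactly one individual of generation $n-1$ and no earlier one has three children. Then $\widehat m_n-2$ is of order $\sqrt\delta$. Hence $R(\mu,\nu)\ge c\sqrt\delta$. \hfill$\Diamond$
\end{remark}

\begin{example}
As in Example 2.7 of \cite{SSZ}, let $\mu$ be a binary law, with $\mu(2)=1-\mu(0)\in(1/2,1)$, and suppose that this model is misspecified. Remove mass $\delta$ from the point $2$. If it is divided equally between $0$ and $4$, then $R(\mu,\nu)=\delta^{1+o(1)}$. If it is divided between $0$ and $3$ in the ratio $1:2$, then $R(\mu,\nu)=\delta^{2/3+o(1)}$. Both perturbations preserve the mean. Thus overlooking families of size three does much more harm than overlooking families of size four. \hfill$\Diamond$
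\end{example}

For errors in a parameter, the middle term of Theorem \ref{thm:main} dominates. Let $I\subset(1,\infty)$ be an open interval. Call a family $(\mu_m)_{m\in I}$ \emph{smooth} if $\mu_m$ has mean $m$, all members have the same support, and on each compact subinterval the map $m\mapsto\mu_m$ is Lipschitz for $\dtv$ with values in some ${\cal N}_{\kappa,M}$.

\begin{corollary}\label{cor:holder}
For every smooth family and every $m\in I$,
$$
 \alpha(m):=\liminf_{m'\to m}\frac{\log R(\mu_m,\mu_{m'})}{\log|m'-m|}=\frac{2\tau(m)+1}{3\tau(m)+1},
$$
which is read as $2/3$ when $\tau(m)=\infty$. The lower limit is a limit if $\tau(m)=2$ or if $m$ is rational. For $\alpha\in[2/3,5/7]$ the set $\{m\in I:\alpha(m)=\alpha\}$ is dense in $I$ and has Hausdorff dimension $(6\alpha-4)/(1-\alpha)$.
\end{corollary}

\begin{proof}
Put $t=|m'-m|$ and $\delta=\dtv(\mu_m,\mu_{m'})$. Then $\delta\le Ct$, and $t\le\delta^{1-o(1)}$ by Lemma \ref{lem:basic}(i) below. So Theorem \ref{thm:main} and \eqref{eq:Phi} give $R(\mu_m,\mu_{m'})=t^{o(1)}\Phi_m(t)$.

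If $u>\tau(m)$, then $|m-r/s|\ge c_us^{-u}$ for all $r,s$, and hence
$$
 \Phi_m(t)\le\sup_{s}\min\{t^{2/3}s^{-1/3},\,ts^u/c_u\}\le C_u\,t^{(2u+1)/(3u+1)}.
$$
If $0<u<\tau(m)$, then $|m-r/s|<s^{-u}$ is solvable for infinitely many $s$. For $t=s^{-(3u+1)}$ we then get $\Phi_m(t)\ge s^{-(2u+1)}$. Together with \eqref{eq:Phi} this proves the formula.

If $m=r/s$, then $\Phi_m(t)\ge s^{-1/3}t^{2/3}$ for all $t$. If $\tau(m)=2$, Dirichlet's theorem with $S=t^{-1/7}$ yields a fraction with $s=S^{1-o(1)}$, and so $\Phi_m(t)\ge t^{5/7+o(1)}$. In both cases the limit exists.

Finally, $\alpha(m)=\alpha$ means $\tau(m)=(1-\alpha)/(3\alpha-2)$. By Jarn\'{\i}k's theorem \cite{Jarnik}, the set $\{m:\tau(m)=u\}$ has Hausdorff dimension $2/u$ for $u\in[2,\infty]$. It is nonempty and invariant under rational translations, which gives the last claim.
\end{proof}

\begin{example}
The supercritical binary and Poisson laws, treated in Examples 2.6 and 2.8 of \cite{SSZ}, form smooth families. We have $\tau(m)=2$ for Lebesgue almost every $m$ and, by Roth's theorem \cite{Roth}, for every irrational algebraic $m$. For the Poisson laws $\Pi_m$ we obtain, as $t\to0$,
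$$
 R(\Pi_2,\Pi_{2+t})=|t|^{2/3+o(1)},\qquad R(\Pi_{\sqrt2},\Pi_{\sqrt2+t})=|t|^{5/7+o(1)}.
$$
There is no parameter value at which the dependence is Lipschitz. \hfill$\Diamond$
\end{example}

Here is the idea of the proof. When $Z_{n-1}$ is of order $N$, the estimator lies within about $N^{-1/2}$ of $m$. A change $t$ of the mean pushes mass $t\sqrt N$ across each point of this window. If the window contains $r/s$, then next to $r/s$ there is a gap of length about $1/(sN)$ that the estimator almost never visits. The mass must be carried across the gap or discarded, so the Prohorov distance is at least about $\min\{t\sqrt N,1/(sN)\}$. Maximizing over $N\le|m-r/s|^{-2}$ and over $r/s$ gives $\Phi_m(t)$. In Section \ref{sec:on} we make this precise and show that, within the lattice, these gaps are the only obstruction.

Mass $\eta$ outside the lattice changes the residues of $(Z_{n-1},Z_n)$ modulo $h$ with probability about $N\eta$. We show that this remains visible in the ratio. Distinct values of the ratio are at least about $N^{-2}$ apart, and $N=\eta^{-1/3}$ gives the lower bound $\eta^{2/3}$. The matching upper bound rests on cancellation in exponential sums. Both are proved in Section \ref{sec:off}. Section \ref{sec:aux} supplies local estimates, and Section \ref{sec:proof} shows that the three effects cannot cancel one another.

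\section{Auxiliary lemmas about generation sizes and sums}\label{sec:aux}

Fix $\mu,\kappa,M,m$ and $\Lambda=a+h\Z$ as in Theorem \ref{thm:main}. Constants $c,C>0$ depend only on these and may change from line to line. Let $\cal U$ be the convex set of all $\lambda\in{\cal N}_{\kappa,2M}$ within a fixed, sufficiently small total variation distance of $\mu$. In Sections \ref{sec:aux}--\ref{sec:on} we assume that $\delta$ is sufficiently small and that
$$
 \mu_1,\mu_2\in{\cal U},\qquad \dtv(\mu_1,\mu_2)\le\delta,\qquad L:=\log(1/\delta).
$$
We write $x\lesssim y$ or $x=\Ot(y)$ for $|x|\le L^Cy$. A quantity is \emph{negligible} if it is at most $e^{-cL^2}$. Put $m_i:=m_{\mu_i}$ and $b:=m_2-m_1$. Let $S_k$ be a sum of $k$ independent offspring numbers, let $\widehat\lambda$ be the characteristic function of $\lambda$, and let $|t|_h$ be the distance from $t$ to $(2\pi/h)\Z$.

\begin{lemma}\label{lem:basic}
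(i) $\sum_k(1+k)^2|\mu_1(k)-\mu_2(k)|\lesssim\delta$. In particular $b\lesssim\delta$.

(ii) Every $\lambda\in{\cal U}$ has $1+c\le m_\lambda\le C$, variance at least $c$, and $|\widehat\lambda(t)|\le e^{-c|t|_h^2}$.

(iii) For $\lambda\in{\cal U}$ and all $k,n$, the probability $\pr^\lambda[|S_k-km_\lambda|>L^2\sqrt k]$ is negligible, and $\ex^\lambda[\exp(cZ_n/m_\lambda^n)]\le C$.
\end{lemma}

\begin{proof}
For (i), split the sum at $k=L^2$ and use the exponential moment for the tail. This also gives the bounds on $m_\lambda$. Choose a finite subset $F$ of the support of $\mu$ whose differences generate $h\Z$. All $\lambda\in{\cal U}$ satisfy $\lambda(k)\ge c$ on $F$. This bounds the variance from below, and
$$
 1-|\widehat\lambda(t)|^2\ge c\sum_{k,l\in F}\big(1-\cos((k-l)t)\big)\ge c|t|_h^2 .
$$
The first claim of (iii) is Bernstein's inequality. For the second, $\log\ex^\lambda[e^{tS_1}]\le m_\lambda t(1+Ct)$ for $0\le t\le\kappa/2$. Put $t_0=cm_\lambda^{-n}$ and $t_{i+1}=m_\lambda t_i(1+Ct_i)$. For small $c$ we have $\prod_{i<n}(1+2cCm_\lambda^{i-n})\le2$, so by induction $t_i\le2cm_\lambda^{i-n}$ for $i\le n$. Conditioning on successive generations gives $\ex^\lambda[e^{t_0Z_n}]\le e^{t_n}\le e^{2c}$.
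\end{proof}

We will use (iii) in two forms: moments of $Z_n/m_\lambda^n$ of any fixed order are bounded, and $\pr^\lambda[Z_n>cL^2m_\lambda^n]$ is negligible. Note also that $m_2^n/m_1^n\in[1/2,2]$ for $n\le L^2$.

For a given $n$, let $P$ and $Q$ be the laws of $\widehat m_n$ under $\pr^{\mu_1}$ and $\pr^{\mu_2}$. Let $(p_k)$ and $(q_k)$ be the corresponding laws of $Z_{n-1}$, and $P_k$ and $Q_k$ those of $S_k/k$, with $P_0=Q_0$ the unit mass at $0$. Then
$$
 P=\sum_{k\ge0}p_kP_k,\qquad Q=\sum_{k\ge0}q_kQ_k .
$$
Put $D_k:=q_k-p_k$. The contraction argument in the next proof is taken from Lemma 3.4 of \cite{SSZ}.

\begin{lemma}\label{lem:late}
For all $n$ we have $|D_0|\le C\delta$. For $n>L^2$ we have $\rho(P,Q)\lesssim\delta$.
\end{lemma}

\begin{proof}
Let $f$ be the generating function of $\lambda\in{\cal U}$ and $f_n$ its $n$th iterate. Choose $z_0<1$ slightly larger than the extinction probability of $\mu$. Since $\cal U$ is small, $f(z_0)\le z_0-c$ and $f'(z_0)\le1-c$. So $f$ is a contraction of $[0,z_0]$. The generating functions of $\mu_1$ and $\mu_2$ differ by at most $2\delta$, and iterating from $0$ gives $|D_0|\le2\delta/c$.

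By convexity, $1-f(z)\ge(1+c)(1-z)$ on $[z_0,1]$. Hence the orbit of $1-\delta^3$ enters $[0,z_0]$ within $CL$ steps. For $n>L^2$ it follows that
$$
 \pr^\lambda[0<Z_{n-1}\le\delta^{-3}]\le C\big(f_{n-1}(1-\delta^3)-f_{n-1}(0)\big)
$$
is negligible. By Lemma \ref{lem:basic}(iii), outside an event of negligible probability either $Z_{n-1}=0$ or $|\widehat m_n-m_\lambda|\le\delta$. Therefore $\rho(P,Q)\le C\delta+|D_0|+|b|$.
\end{proof}

\emph{From now on $n\le L^2$.} Fourier estimates for $Z_n$ under a single law are classical \cite{DubucSeneta}. We also need their dependence on the law.

\begin{lemma}\label{lem:gen}
For $k\ge1$ we have $p_k\lesssim1/k$ and $p_{k+h}-p_k\lesssim1/k^2$, and likewise for $(q_k)$. Moreover,
$$
 D_k\lesssim\delta,\qquad D_k+\dots+D_{k+h-1}\lesssim\delta/k,\qquad D_{k+h}-D_k\lesssim\delta/k,
$$
and
\begin{equation}\label{eq:blocks}
 \sum_{i\ge0}|D_{ih+1}+\dots+D_{ih+h}|\lesssim\delta .
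\end{equation}
If $\mu_1$ and $\mu_2$ are both carried by $\Lambda$, then $\sum_{k\ge0}|D_k|\lesssim\delta$.
\end{lemma}

\begin{proof}
In this proof we write $n$ for $n-1$, and we may assume $n\ge1$. For $u\in[0,1]$ let $\lambda=(1-u)\mu_1+u\mu_2$, with generating function $f$. Put $F(t)=f_n(e^{\ii t})$ and $w(t)=\min\{m_\lambda^n,1/|t|_h\}$. Then $w\ge c$ and $\int_{-\pi}^\pi w\le Cn\lesssim1$. We claim that, for $|t|\le\pi$,
\begin{equation}\label{eq:F}
 |F'|\le Cw,\quad |F''|\le Cw^2,\quad \partial_uF\lesssim\delta(1+w|t|),\quad \partial_uF'\lesssim\delta w(1+w|t|).
\end{equation}

Fix $u$, $t$ and a small constant $t_0$. Let $j$ be the largest index in $\{1,\dots,n\}$ with $m_\lambda^j|t|_h\le t_0$, and let $j=1$ if there is none. Then $m_\lambda^j\le Cw$. Write $F=G\circ H$, where $G=f_{n-j}$ and $H(t)=f_j(e^{\ii t})$.

We first show that $|H(t)|\le1-c$ if $j<n$. If $m_\lambda|t|_h>t_0$, this is Lemma \ref{lem:basic}(ii). Otherwise $t_0/m_\lambda<m_\lambda^j|t|_h\le t_0$. Let $Y$ be the difference of two independent copies of $Z_j$. Then $\ex[Y^2]\ge cm_\lambda^{2j}$ and $\ex[Y^4]\le Cm_\lambda^{4j}$. Since $1-\cos(hy)\le h^2(1-\cos y)$ and $Y$ is an integer,
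$$
 1-|H(t)|^2=\ex[1-\cos(tY)]\ge h^{-2}\,\ex[1-\cos(h|t|_hY)]\ge\tfrac12|t|_h^2\,\ex[Y^2]-C|t|_h^4\,\ex[Y^4].
$$
For small $t_0$ the right-hand side is bounded below by a positive constant.

Let $d=\partial_uf$. Then $d(1)=0$, and on the closed unit disc $|d|\le2\delta$ and $d'\lesssim\delta$. The chain rule gives
\begin{equation}\label{eq:chain}
 \partial_uf_l(z)=\sum_{i=0}^{l-1}f_{l-1-i}'(f_{i+1}(z))\,d(f_i(z)).
\end{equation}
On the closed disc $|f_l'|\le m_\lambda^l$ and $|f_l''|\le Cm_\lambda^{2l}$. In particular $d(f_i(e^{\ii t}))\lesssim\delta m_\lambda^i|t|$. Insert these bounds into \eqref{eq:chain} with $l=j$ and into its derivative. There are at most $L^2$ summands, so
$$
 |H'|\le m_\lambda^j,\quad |H''|\le Cm_\lambda^{2j},\quad \partial_uH\lesssim\delta m_\lambda^j|t|,\quad \partial_uH'\lesssim\delta m_\lambda^j(1+m_\lambda^j|t|).
$$
This proves \eqref{eq:F} if $j=n$. If $j<n$, take a constant $z_1\in[z_0,1)$ with $|H(t)|\le z_1-c$. The disc $\{|z|\le z_1\}$ is mapped into itself by $f$, and on it $|f_l'|\le C$ for all $l$ by Cauchy's estimate. So \eqref{eq:chain} gives $\partial_uG\lesssim\delta$ on this disc. By Cauchy's estimate again, $|G'|+|G''|\le C$ and $\partial_uG'\lesssim\delta$ at the point $H(t)$. Now \eqref{eq:F} follows from the chain rule.

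Fourier inversion and integration by parts give, for $u=0$,
$$
 kp_k\le\int_{-\pi}^\pi|F'|\lesssim1,\qquad k^2|p_{k+h}-p_k|\le\int_{-\pi}^\pi\big|\big((e^{-\ii ht}-1)F\big)''\big|\le C\int_{-\pi}^\pi(w+|t|_hw^2)\lesssim1 .
$$
The case $u=1$ gives the same for $(q_k)$. Also $|D_k|\le\sup_u\int|\partial_uF|\lesssim\delta$. The kernel $B(t)=\sum_{l=0}^{h-1}e^{-\ii lt}$ satisfies $|tB(t)|\le C|t|_h$ on $[-\pi,\pi]$. Hence
$$
 k\,|D_k+\dots+D_{k+h-1}|\le\sup_u\int_{-\pi}^\pi|(B\,\partial_uF)'|\lesssim\delta\sup_u\int_{-\pi}^\pi w\lesssim\delta .
$$
Subtracting two consecutive sums of this kind bounds $D_{k+h}-D_k$. Summing over the blocks below $L^2m_1^n$ gives \eqref{eq:blocks}, because the remaining mass is negligible. If both laws are carried by $\Lambda$, then $Z_n\equiv a^n\pmod h$ under both, and each block has at most one nonzero term. With Lemma \ref{lem:late} this proves the last claim.
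\end{proof}

Let $\sigma_1^2$ be the variance of $\mu_1$, and let $\gamma_k$ be the normal density with mean $km_1$ and variance $k\sigma_1^2$. Put $\beta_{i,k}(l):=\mu_i^{*k}[l+h\Z]$. Let $P_k^+$ be the law of $(S_k+h)/k$ under $\pr^{\mu_1}$.

\begin{lemma}\label{lem:sums}
(i) For $k,k'\ge1$ with $|k-k'|<h$ and all Borel sets $A$,
$$
 P_k[A]\le Q_{k'}\big[A^{L^C(\delta+1/k)}\big]+\Ot(\delta).
$$

(ii) If $\mu_1$ is carried by $\Lambda$ and $1\le k\le1/\delta$, then in $\ell^1(\Z)$
$$
 \|\mu_1^{*k}-h\beta_{1,k}\gamma_k\|\lesssim k^{-1/2},\qquad \|\mu_2^{*k}-\mu_1^{*k}-h(\beta_{2,k}-\beta_{1,k})\gamma_k\|\lesssim\delta\sqrt k .
$$

(iii) If both laws are carried by $\Lambda$ and $1\le k\le1/\delta$, then
$$
 \Big\|Q_k-P_k-\frac{kb}{h}(P_k^+-P_k)\Big\|\lesssim\delta,\qquad \|Q_k-P_k\|\lesssim\delta+|b|\sqrt k .
$$
\end{lemma}

\begin{proof}
On the scale of $S_k$, each signed measure below has negligible mass outside an interval of length $\Ot(\sqrt k)$. Up to a negligible term, its norm is therefore at most $\Ot(\sqrt k)$ times the supremum of its density or mass function. We bound this supremum by Fourier inversion.

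(i) Let $\psi_i(t)=e^{-\ii tm_i}\widehat\mu_i(t)$. By Lemma \ref{lem:basic} we have $\psi_1-\psi_2\lesssim\delta t^2$, and so $\psi_1^k-\psi_2^k\lesssim k\delta t^2e^{-ckt^2}$, for $|t|\le\pi/h$. Add to $S_k-km_i$ an independent centered normal variable of variance $L^2$. The two resulting densities differ by at most
$$
 \int_\R e^{-L^2t^2/2}|\psi_1^k-\psi_2^k|\,dt\lesssim k^{-1/2}\Big(\delta+\sum_{j\ge1}e^{-cL^2j^2}\Big)\lesssim\delta k^{-1/2}.
$$
So their total variation distance is $\Ot(\delta)$. The added variable exceeds $L^2$ in modulus with negligible probability. Hence $P_k[A]\le Q_k[A^{|b|+2L^2/k}]+\Ot(\delta)$. Finally,
$$
 |S_k/k-S_{k'}/k'|\le|S_k-S_{k'}|/k+hS_{k'}/(kk')\lesssim1/k
$$
outside an event of negligible probability.

(ii) Let $\theta$ run through $\{2\pi j/h:0\le j<h\}$ and let $g(t)=e^{\ii m_1t-\sigma_1^2t^2/2}$. Then
\begin{align*}
 \mu_i^{*k}(l)&=\frac1{2\pi}\sum_\theta\int_{-\pi/h}^{\pi/h}\widehat\mu_i(\theta+t)^ke^{-\ii(\theta+t)l}\,dt,\\
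 h\beta_{i,k}(l)\gamma_k(l)&=\frac1{2\pi}\sum_\theta\int_\R\widehat\mu_i(\theta)^kg(t)^ke^{-\ii(\theta+t)l}\,dt.
\end{align*}
We have $|\widehat\mu_1(\theta)|=1$ and $\widehat\mu_1(\theta+t)=\widehat\mu_1(\theta)\widehat\mu_1(t)$. Also $|\widehat\mu_1^k-g^k|\le Ck|t|^3e^{-ckt^2}$ for $|t|\le\pi/h$. So the first difference is at most $C/k$ pointwise.

For the second put $z(t)=\widehat\mu_2(\theta+t)/\widehat\mu_2(\theta)$ and $\xi=\widehat\mu_2(\theta)^k-\widehat\mu_1(\theta)^k$, so that $|\xi|\le2k\delta$. The function $z-\widehat\mu_1$ vanishes at $0$ and has derivative $\Ot(\delta)$. Moreover $|z|^{k-1}\le Ce^{-ckt^2}$, because $|\widehat\mu_2(\theta)|\ge1-2\delta$ and $k\le1/\delta$. Thus
\begin{align*}
 \widehat\mu_2(\theta+t)^k-\widehat\mu_1(\theta+t)^k-\xi g(t)^k&=\widehat\mu_2(\theta)^k\big(z(t)^k-\widehat\mu_1(t)^k\big)+\xi\big(\widehat\mu_1(t)^k-g(t)^k\big)\\
 &\lesssim k\delta\,(|t|+k|t|^3)\,e^{-ckt^2}.
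\end{align*}
The integral of this is $\Ot(\delta)$, and so is the integral of $|\xi g^k|$ over $|t|>\pi/h$.

(iii) By periodicity it suffices to consider $|t|\le\pi/h$. There
$$
 \widehat\mu_2-\widehat\mu_1=\ii bt+\Ot(\delta t^2)=\frac bh(e^{\ii ht}-1)\widehat\mu_1+\Ot(\delta t^2).
$$
Taylor's formula for the $k$th power gives
$$
 \widehat\mu_2^k-\widehat\mu_1^k-\frac{kb}h(e^{\ii ht}-1)\widehat\mu_1^k\lesssim(k\delta+k^2\delta^2)\,t^2e^{-ckt^2}.
$$
The integral is $\Ot(\delta k^{-1/2})$, which proves the first bound. In the same way, the inequality $|(e^{\ii ht}-1)\widehat\mu_1^k|\le h|t|e^{-ckt^2}$ gives $\|P_k^+-P_k\|\lesssim k^{-1/2}$, and the second bound follows.
\end{proof}

\section{Perturbations that leave the lattice}\label{sec:off}

In this section $\mu_1$ is carried by $\Lambda$, while $\mu_2$ need not be. For $k\ge1$ and $l\in\Z$ put
$$
 D(k,l):=q_k\mu_2^{*k}(l)-p_k\mu_1^{*k}(l),\qquad W(k,l):=q_k\beta_{2,k}(l)-p_k\beta_{1,k}(l).
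$$
So $D$ is the difference of the two laws of $(Z_{n-1},Z_n)$. The function $W$ has period $h$ in $l$, and its sum over one period is $D_k$.

\begin{lemma}\label{lem:joint}
For $1\le k\le1/\delta$ we have $\sum_l|D(k,l)|\lesssim\delta$ and
$$
 W(k,l)\lesssim\delta,\qquad W(k+h,l)-W(k,l)\lesssim\frac\delta k,\qquad \sum_l|D(k,l)-hW(k,l)\gamma_k(l)|\lesssim\frac\delta{\sqrt k}.
$$
\end{lemma}

\begin{proof}
Write $D(k,\cdot)=D_k\mu_1^{*k}+q_k(\mu_2^{*k}-\mu_1^{*k})$ and $W(k,\cdot)=D_k\beta_{1,k}+q_k(\beta_{2,k}-\beta_{1,k})$. We have $\|\mu_2^{*k}-\mu_1^{*k}\|\le2k\delta$, and hence $|\beta_{2,k}-\beta_{1,k}|\le k\delta$. The set $h\Z$ has mass $1$ under $\mu_1^{*h}$ and mass at least $1-h\delta$ under $\mu_2^{*h}$. So $\beta_{1,k+h}=\beta_{1,k}$ and $|\beta_{2,k+h}-\beta_{2,k}|\le h\delta$. All claims now follow from Lemmas \ref{lem:gen} and \ref{lem:sums}(ii).
\end{proof}

The next lemma says that a smooth function of $l/k$ can hardly detect the residues of $k$ and $l$.

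\begin{lemma}\label{lem:quad}
Let $\delta\le\eps\le1$ and $1\le N\le1/\eps$. Let $\varphi:\R\to[0,1]$ be smooth with $|\varphi'|\le C/\eps$ and $|\varphi''|\le C/\eps^2$. Let $I\subset[N,2N)$ be a progression of integers with difference $h$, and let $(c_k)_{k\in I}$ have supremum norm and total variation at most $1$. Then, for every $l_0\in\Z$,
$$
 \sum_{k\in I}c_k\Big(h\sum_{l\in l_0+h\Z}\gamma_k(l)\varphi(l/k)-\int\gamma_k(y)\varphi(y/k)\,dy\Big)\lesssim\eps^{-1/2}.
$$
\end{lemma}

\begin{proof}
Let $g_k(x)=k\gamma_k(kx)$. By Poisson summation, the modulus of the left-hand side is at most $\sum_{j\ne0}|T_j|$, where
$$
 T_j:=\int\sum_{k\in I}c_k\,\varphi(x)g_k(x)\,e^{-2\pi\ii jkx/h}\,dx .
$$
For $\iota=0,1,2$, the supremum and the total variation of $k\mapsto g_k^{(\iota)}(x)$ on $[N,2N]$ are at most $CN^{\iota/2}\Gamma(x)$, where $\Gamma(x):=\sqrt Ne^{-cN(x-m_1)^2}$. The partial sums of $e^{-2\pi\ii jkx/h}$ over $k\in I$ are at most $CE_j(x)$, where $E_j(x):=\min\{N,1/\operatorname{dist}(jx,\Z)\}$. Summation by parts gives $|T_j|\le C\int\Gamma E_j$.

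The function $E_j$ has period $1/|j|$, and its integral over a period is $\Ot(1/|j|)$. The suprema of $\Gamma$ over successive periods sum to at most $C(|j|+\sqrt N)$. Hence
$$
 T_j\lesssim1+\sqrt N/|j| .
$$
Alternatively, integrate by parts twice in $x$ first. Up to sign, this replaces $\varphi g_k$ by $(h/(2\pi jk))^2(\varphi g_k)''$. Since $\sqrt N\le1/\eps$, we obtain the same bound with the additional factor $(J/j)^2$, where $J:=1/(\eps N)\ge1$. Consequently
$$
 \sum_{j\ne0}|T_j|\lesssim\sum_{j\ge1}\min\{1,(J/j)^2\}\big(1+\sqrt N/j\big)\lesssim\frac1{\eps N}+\sqrt N .
$$
This proves the lemma for $N\ge\eps^{-1/2}$. For smaller $N$ the trivial bound $CN$ suffices.
\end{proof}

\begin{theorem}\label{thm:offupper}
If $\mu_1$ is carried by $\Lambda$, then $R(\mu_1,\mu_2)\lesssim\delta^{2/3}$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:late} we need only consider $n\le L^2$, and the terms with $k=0$ contribute at most $C\delta$. Let $\eps=\delta^{2/3}$ and let $K$ be the largest multiple of $h$ not exceeding $1/\eps$. Given a Borel set $A$, mollify the indicator of $A^{\eps/2}$ to obtain $\varphi$ as in Lemma \ref{lem:quad} with $\mathbf 1_A\le\varphi\le\mathbf 1_{A^\eps}$. Put $I_k:=\int\varphi g_k$.

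By Lemma \ref{lem:joint}, replacing $D$ by $hW\gamma_k$ for $k\le K$ costs $\Ot(\delta\sqrt K)$. Next apply Lemma \ref{lem:quad} on each of the $O(L)$ dyadic ranges of $k$ and for each pair of residues of $k$ and $l$, with $c_k=W(k,l_0)/(L^C\delta)$. This gives
$$
 \sum_{k=1}^K\sum_lD(k,l)\varphi(l/k)=\sum_{k=1}^KD_kI_k+\Ot(\delta\eps^{-1/2}).
$$
We have $0\le I_k\le1$ and $|I_{k+1}-I_k|\le\int|g_{k+1}-g_k|\le C/k$. By Lemma \ref{lem:gen}, the block $\{ih+1,\dots,ih+h\}$ contributes $\Ot(\delta/(i+1))$ to $\sum D_kI_k$. So this sum is $\Ot(\delta)$. Since $\delta\eps^{-1/2}=\eps$, we obtain
$$
 \sum_{k=1}^Kp_kP_k[A]\le\sum_{k=1}^Kq_kQ_k[A^\eps]+\Ot(\eps).
$$
Now consider a block $\cal B$ beyond $K$. Lemma \ref{lem:sums}(i), with $\eps'=L^C\eps$, gives $\max_{\cal B}P_k[A]\le\min_{\cal B}Q_k[A^{\eps'}]+\Ot(\delta)$. Therefore
$$
 \sum_{k\in{\cal B}}p_kP_k[A]\le\sum_{k\in{\cal B}}q_kQ_k[A^{\eps'}]+\Big|\sum_{k\in{\cal B}}D_k\Big|+\Ot(\delta)\sum_{k\in{\cal B}}p_k .
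$$
Summing over the blocks and using \eqref{eq:blocks}, we get $P[A]\le Q[A^{\eps'}]+\Ot(\eps)$.
\end{proof}

For the converse we need an event that depends only on the ratio and detects the change of residues. The difficulty is that common factors of $Z_{n-1}$ and $Z_n$ cancel.

\begin{theorem}\label{thm:offlower}
Let $\mu_1$ be carried by $\Lambda$ and let $\mu_2[\Lambda^c]=\delta$. Put $N:=\delta^{-1/3}$. If $N/2\le m_1^{n-1}\le2mN$, then $\dtv(P,Q)\ge c\,\delta^{2/3}$.
\end{theorem}

\begin{proof}
By the Chinese remainder theorem there is a prime $\pp$, dividing $h$ to the exact power $\pp^u$, such that
$$
 \zeta:=\mu_2[\{k:k\not\equiv a\bmod\pp^u\}]\in[\delta/h,\delta].
$$
Call an individual \emph{irregular} if its number of children is not congruent to $a$ modulo $\pp^u$. The event $G:=\{Z_n\not\equiv aZ_{n-1}\bmod\pp^u\}$ occurs if generation $n-1$ has exactly one irregular member. Hence
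\begin{equation}\label{eq:G}
 \pr^{\mu_2}[G]\ge\zeta\,\ex^{\mu_2}[Z_{n-1}]-\zeta^2\,\ex^{\mu_2}[Z_{n-1}^2]\ge cN\delta=c\,\delta^{2/3}.
\end{equation}
Let $v$ be the $\pp$-adic valuation on $\mathbb Q$, with $v(0)=\infty$.

Suppose first that $\pp\nmid a$. Under $\pr^{\mu_1}$ we have $v(Z_{n-1})=0$, and thus $v(\widehat m_n-a)\ge u$, almost surely. On $G$ we have $v(\widehat m_n-a)<u$. So \eqref{eq:G} proves the claim.

Now let $\pp\mid a$. For small $\delta$ we have $n>u$, so under $\pr^{\mu_1}$ both $Z_{n-1}$ and $Z_n$ are divisible by $\pp^u$. We test with $A:=\{x\in\mathbb Q:v(x)=0\}$. Put $K:=L^2N$. Choose $J>u$ with $\pp^J$ of order $N^{1/4}$, and put $T:=h\pp^J$. Define
$$
 F(k,l):=\mathbf 1_{\{v(k)=v(l)<J\}},\qquad \bar F(k,l):=\pp^{-2J}\sum_{0\le i,i'<\pp^J}F(k+hi,\,l+hi').
$$
For $k\ge1$ we have $F(k,l)=\mathbf 1_A(l/k)$ unless $\pp^J\mid k$. The first bound of Lemma \ref{lem:joint} thus gives
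\begin{equation}\label{eq:QA}
 Q[A]-P[A]=\sum_{1\le k\le K}\sum_lD(k,l)F(k,l)+\Ot(\delta N^{3/4}).
\end{equation}

We claim that $F$ may be replaced by $\bar F$ here. In the sum of $D(F-\bar F)$, first replace $D$ by $hW\gamma_k$, at cost $\Ot(\delta\sqrt K)$. Fix residues $k_0,l_0$ modulo $h$. Since $\gamma_k$ is unimodal, $T\sum_{l\in l_1+T\Z}\gamma_k(l)=1+O(T/\sqrt k)$ for every $l_1$. Therefore
$$
 h\sum_{l\in l_0+h\Z}\gamma_k(l)(F-\bar F)(k,l)=V(k)+O(T/\sqrt k),
$$
where $V(k)$ is the mean of $(F-\bar F)(k,l)$ over a period in $l\in l_0+h\Z$. The error terms contribute $\Ot(\delta T\sqrt K)=\Ot(\delta N^{3/4})$. On $k_0+h\Z$ the function $V$ is bounded by $1$ and has period $T$ and mean zero. By summation by parts and Lemma \ref{lem:joint}, the sum of $W(k,l_0)V(k)$ over this class is $\Ot(\delta T)$. This proves the claim. Restoring the terms with $k=0$ and $k>K$ costs $O(\delta)$, so \eqref{eq:QA} becomes
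$$
 Q[A]-P[A]=\ex^{\mu_2}[\bar F(Z_{n-1},Z_n)]-\ex^{\mu_1}[\bar F(Z_{n-1},Z_n)]+\Ot(\delta^{3/4}).
$$

On pairs $(k,l)$ with both entries divisible by $\pp^u$, the function $\bar F$ is a constant, and this constant is at least $(1-1/\pp)^2\ge1/4$. On all other pairs $\bar F=\mathbf 1_{\{v(k)=v(l)<u\}}$. Only the first kind of pair occurs under $\pr^{\mu_1}$, and only the second kind occurs on $G$. Hence
$$
 Q[A]-P[A]\le-\tfrac14\pr^{\mu_2}[G]+\pr^{\mu_2}[v(Z_{n-1})=v(Z_n)<u]+\Ot(\delta^{3/4}).
$$
The event $v(Z_{n-1})<u$ requires an irregular individual before generation $n-1$, which has probability at most $CN\delta$. Since $\pp\mid a$, the equality $v(Z_n)=v(Z_{n-1})$ then requires another one in generation $n-1$. Given the past, this has probability at most $K\delta$ when $Z_{n-1}\le K$. So the middle term is $\Ot(\delta^{4/3})$, and \eqref{eq:G} completes the proof.
\end{proof}

\section{Perturbations within the lattice}\label{sec:on}

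In this section $\mu_1=\mu$, the law $\mu_2$ is carried by $\Lambda$, and $\Delta:=|b|\lesssim\delta$. We use Richter's local limit theorem \cite{Richter}; see also \cite[Chapter 7]{IL}. Because $\mu$ has an exponential moment and maximal span $h$, it gives, as $k\to\infty$,
\begin{equation}\label{eq:LLT}
 \mu^{*k}(l)=(1+o(1))\,h\gamma_k(l)\quad\text{uniformly in }l\in ka+h\Z\text{ with }|l-km|\le k^{3/5}.
\end{equation}

\begin{theorem}\label{thm:onupper}
We have $R(\mu,\mu_2)\lesssim\delta+\Phi_m(\Delta)$.
\end{theorem}

\begin{proof}
Put $\eps:=L^3(\delta+\Phi_m(\Delta))$. Let $A$ be a nonempty Borel set and let $B$ be its open $\eps$-neighborhood. By Lemmas \ref{lem:late} and \ref{lem:gen} we may assume $n\le L^2$ and replace $(q_k)$ by $(p_k)$. Lemma \ref{lem:sums}(i) takes care of all $k>1/\eps$. There are $O(L)$ dyadic ranges below $1/\eps$. So it suffices to show, for each $N\in[1,1/\eps]$, that
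\begin{equation}\label{eq:goal}
 \sum_{k\in{\cal K}}p_k\big(P_k[A]-Q_k[B]\big)\le\Ot(\eps),
\end{equation}
where $\cal K$ is the set of $k\in[N,2N)$ with $k\le1/\eps$ and $k\equiv a^{n-1}\pmod h$. If $\Delta\sqrt N\le\eps$, this follows from the second bound of Lemma \ref{lem:sums}(iii). So assume $\Delta\sqrt N>\eps$. By \eqref{eq:Phi} this implies $N\ge\Delta^{-1/2}\ge\delta^{-1/3}$.

\emph{Step 1: there are no simple fractions near $m$.} We claim that
\begin{equation}\label{eq:nosmall}
 |m-r/s|\le3L^2/\sqrt N\quad\Longrightarrow\quad s\ge L^9/(\eps N).
\end{equation}
Indeed, the hypothesis gives $\Delta/|m-r/s|>\eps/(3L^2)\ge\Phi_m(\Delta)$. The definition of $\Phi_m$ then forces $(\Delta^2/s)^{1/3}\le\Phi_m(\Delta)\le\eps/L^3$. Hence $s\ge L^9\Delta^2/\eps^3\ge L^9/(\eps N)$.

\emph{Step 2: reduction to constant weights.} Put $H:=\lceil\sqrt N\rceil$. Cut $\cal K$ into runs of $H$ consecutive terms and a shorter remainder. Replace $p_k$ by its minimum on each run, and by $0$ on the remainder. By Lemma \ref{lem:gen} the weight removed is $\Ot(H/N)$. Since $\|P_k-Q_k\|\lesssim\delta\sqrt N$, this changes the sum in \eqref{eq:goal} by $\Ot(\delta)$. It remains to prove, for each run $I=\{k_0+hi:0\le i<H\}$, that
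\begin{equation}\label{eq:run}
 \sum_{k\in I}\big(P_k[B]-Q_k[B]\big)\le\sum_{k\in I}P_k[B\setminus A]+\Ot(H\delta).
\end{equation}

\emph{Step 3: reduction to one boundary point.} The components of $B$ are open intervals of length at least $2\eps$. For each $x\in\partial B$ choose an open interval $J_x\subset B$ of length $\eps$ with endpoint $x$. These intervals are disjoint. They do not meet $A$, because $\operatorname{dist}(x,A)=\eps$. If exactly one of $S_k/k$ and $(S_k+h)/k$ lies in $B$, then a point of $\partial B$ lies between them. So Lemmas \ref{lem:sums}(iii) and \ref{lem:basic}(iii) give, for $k\in I$,
$$
 P_k[B]-Q_k[B]\le2N\Delta\sum_{\substack{x\in\partial B\\|x-m|\le2L^2/\sqrt N}}P_k\big[[x-h/k,x]\big]+\Ot(\delta).
$$
Thus \eqref{eq:run} follows once we show, for each $x$ in this sum, that
\begin{equation}\label{eq:capacity}
 2N\Delta\sum_{k\in I}P_k\big[[x-h/k,x]\big]\le\sum_{k\in I}P_k[J_x].
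\end{equation}

\emph{Step 4: counting fractions.} Every atom $l/k$ that occurs in \eqref{eq:capacity} has $|l-kx|\le h$, since $\eps k\le1$. For such $l$ and $k\in I$,
$$
 (l-km)^2/k=k_0(x-m)^2+O(L^4/\sqrt N).
$$
By \eqref{eq:LLT}, the masses $\mu^{*k}(l)$ with $k\in I$, $l\in ka+h\Z$ and $|l-kx|\le h$ therefore all lie in $[cg,Cg]$ for a single number $g>0$. In particular, the left-hand side of \eqref{eq:capacity} is at most $CN\Delta Hg$.

For $k=k_0+hi$ and $l=ka+hl'$ we have
$$
 \frac lk-x=\frac hk\Big(l'+ia-\frac{k_0(x-a)}h-ix\Big).
$$
So $J_x$ contains an atom of $P_k$ whenever $ix$ lies, modulo $1$, in a certain open arc of length $\zeta:=\eps N/h\le1$ that does not depend on $i$. By Dirichlet's theorem there are coprime $r,s$ with $s\le H$ and $|x-r/s|\le1/(sH)$. Then \eqref{eq:nosmall} applies and gives $s\zeta\ge L^9/h\ge6$. For any $s$ consecutive values of $i$, the points $ix$ are obtained from $s$ equally spaced points of the circle by displacements of at most $1/s$. So at least $s\zeta-3\ge s\zeta/2$ of them lie in the arc. In total, at least $\lfloor H/s\rfloor s\zeta/2\ge H\zeta/4$ values of $k$ have an atom in $J_x$. The right-hand side of \eqref{eq:capacity} is therefore at least $cN\eps Hg$. Since $\eps\ge L^3\Delta$, this proves \eqref{eq:capacity}.
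\end{proof}

\begin{theorem}\label{thm:onlower}
We have $\Phi_m(\Delta)\lesssim R(\mu,\mu_2)+\delta$.
\end{theorem}

\begin{proof}
We may assume $\Delta>0$. Fix a fraction $x=r/s$ and put
$$
 \omega:=\min\{(\Delta^2/s)^{1/3},\,\Delta/|m-x|\}.
$$
It suffices to show that $R(\mu,\mu_2)\ge\omega/(2L^2)$ whenever $\omega\ge L^{C_1}\delta$, where $C_1$ is a large constant. Put $N:=(\omega/\Delta)^2$. Then
$$
 \Delta\sqrt N=\omega,\qquad |m-x|\le N^{-1/2},\qquad \frac1{sN}\ge\omega,\qquad L^2\le N\le\frac1{L^2\delta}.
$$
Choose $n$ with $m^{n-1}\le N<m^n$, so that $n\le L^2$, and let $A:=(-\infty,x]$. By Lemmas \ref{lem:gen} and \ref{lem:sums}(iii),
$$
 P[A]-Q[A]=\frac bh\sum_{1\le k\le L^2N}k\,p_k\,\mu^{*k}\big[(kx-h,kx]\big]+\Ot(\delta).
$$
The inequalities of Paley--Zygmund and Markov show that $(p_k)$ gives mass at least $c$ to an interval $[cN,CN]$. For $k$ in this interval, $(kx-h,kx]$ contains a point of $ka+h\Z$ within $C\sqrt k$ of $km$. By \eqref{eq:LLT} this point has mass at least $c/\sqrt k$. For large $C_1$ we conclude that $|P[A]-Q[A]|\ge c\omega$.

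Let $\eps:=\omega/(2L^2)$. A fraction $l/k\ne x$ with $1\le k\le L^2N$ is at distance at least $1/(sL^2N)>\eps$ from $x$. So $A^\eps\setminus A$ has negligible mass under both $P$ and $Q$. It follows that $P[A]>Q[A^\eps]+\eps$ or $Q[A]>P[A^\eps]+\eps$. In either case $\rho(P,Q)\ge\eps$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Let $\delta=\dtv(\mu,\nu)$ be small and $L=\log(1/\delta)$. Put $R:=R(\mu,\nu)$ and $\eta:=\nu[\Lambda^c]\le\delta$. Let $\nu'$ be $\nu$ conditioned on $\Lambda$, and put $\Delta:=|m_{\nu'}-m|$. Then $\nu,\nu'\in{\cal U}$ and $\dtv(\nu,\nu')=\eta$. Also $\dtv(\mu,\nu')\le\delta$, because $\nu'\ge\nu$ on the support of $\mu$.

Apply Lemma \ref{lem:basic}(i) and Theorem \ref{thm:offupper} to the pair $(\nu',\nu)$, with $\max\{\eta,\delta^2\}$ in place of $\delta$. With \eqref{eq:Phi} and the subadditivity of $\Phi_m$, this gives
\begin{equation}\label{eq:split}
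 R(\nu',\nu)\lesssim\delta+\eta^{2/3},\qquad \Phi_m(|m_\nu-m|)-\Phi_m(\Delta)\lesssim\delta+\eta^{2/3}.
\end{equation}
By the second bound, it is enough to compare $R$ with $\delta+\Phi_m(\Delta)+\eta^{2/3}$.

\emph{Upper bound.} Theorem \ref{thm:onupper} and \eqref{eq:split} give
$$
 R\le R(\mu,\nu')+R(\nu',\nu)\lesssim\delta+\Phi_m(\Delta)+\eta^{2/3}.
$$

\emph{Lower bound.} We have $\widehat m_1=Z_1$, and $\rho=\dtv$ for laws on the integers. Hence $R\ge\delta$. Theorem \ref{thm:onlower}, the triangle inequality and \eqref{eq:split} now give a constant $C_2$ with
\begin{equation}\label{eq:almost}
 \Phi_m(\Delta)\le L^{C_2}(R+\eta^{2/3}).
\end{equation}
It only remains to prove $\eta^{2/3}\lesssim R$. Let $C_3$ be a large constant. If $\eta^{2/3}\le L^{C_3}\delta$, the claim follows from $R\ge\delta$. If $\Phi_m(\Delta)\ge2L^{C_2}\eta^{2/3}$, it follows from \eqref{eq:almost}. In the remaining case, \eqref{eq:Phi} yields
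$$
 \delta<L^{-C_3}\eta^{2/3},\qquad \Delta\lesssim\eta^{8/9}.
$$

Put $N:=\eta^{-1/3}\le\delta^{-1/2}$ and choose $n$ with $N\le m^{n-1}<mN$. Then $n\le CL$, so $m_{\nu'}^{n-1}$ and $m_\nu^{n-1}$ lie in $[N/2,2mN]$. Write ${\cal L}_\lambda$ for the law of $\widehat m_n$ under $\pr^\lambda$. Theorem \ref{thm:offlower}, with $\eta$ in place of $\delta$, gives
$$
 \dtv({\cal L}_{\nu'},{\cal L}_\nu)\ge c\,\eta^{2/3}.
$$
Under all three laws, $Z_{n-1}>L^2N$ has negligible probability. So Lemmas \ref{lem:gen} and \ref{lem:sums}(iii) give
$$
 \dtv({\cal L}_\mu,{\cal L}_{\nu'})\lesssim\delta+\Delta\sqrt N\lesssim\delta+\eta^{13/18},
$$
with constants that do not depend on $C_3$. We have $13/18>2/3$ and $\eta\le\delta$. For large $C_3$ and small $\delta$ it follows that $\dtv({\cal L}_\mu,{\cal L}_\nu)\ge c\,\eta^{2/3}$.

Up to negligible mass, ${\cal L}_\mu$ and ${\cal L}_\nu$ are carried by the fractions with denominator at most $L^2N$. Distinct fractions of this kind are at least $(L^2N)^{-2}=\eta^{2/3}/L^4$ apart. Let $A$ be the set of those that have more mass under ${\cal L}_\mu$ than under ${\cal L}_\nu$, and let $\eps:=\eta^{2/3}/(2L^4)$. Then
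$$
 {\cal L}_\mu[A]-{\cal L}_\nu[A^\eps]\ge c\,\eta^{2/3}>\eps .
$$
Hence $R\ge\eps$, and the theorem is proved. \hfill$\Box$

\end{document}
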